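\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{observ}[thm]{Observation}
\newtheorem{alg}[thm]{Algorithm}

\def\X{{\mathcal{X}}}
\def\Rad{{\mathcal{R}}}
\def\E{{\mathbb{E}}}
\def\cost{{\mathrm{cost}}}
\def\OPT{{\mathrm{OPT}}}

\title{Streaming $k$-Median: Extra Clusters Remove the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known one-pass algorithms for approximating $k$-median or $k$-means within a constant factor in a general metric space store $O(k\log n)$ of the $n$ data points. The logarithm was known to be avoidable when the data arrive in random order. We show that $O(k)$ points suffice for every order, with $O(k)$ amortized time per point. Both bounds are optimal. For failure probability $\delta$ the memory is $O(k+\log(1/\delta))$, whatever the length of the stream and the range of its distances. The algorithm keeps a few extra clusters, and uses random radii to decide when two of them should merge.
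\end{abstract}

\section{Introduction}

How much of a data stream must be remembered in order to cluster it? The answer consists of $k$ centers, so one would like the memory to depend on $k$ alone. For the $k$-center objective this is achieved by the doubling algorithm of Charikar et al.~\cite{CCFM}. For $k$-median and $k$-means in a general metric space, the memory of all the algorithms we know of grows with the length $n$ of the stream.

Guha et al.~\cite{GMMMO} gave a constant-factor approximation that stores $n^{\epsilon}$ points. Charikar et al.~\cite{COP} reduced this to $O(k\log^2 n)$, and Braverman et al.~\cite{BMORST} to $O(k\log n)$. Later work improved the approximation factor~\cite{BLLR,BFLSZ} but kept the logarithm. It has been removed under two kinds of assumption. Lang~\cite{Lang} obtained $O(k)$ points for randomly ordered streams, and $O(k\log t)$ when an adversary may hold back $t$ points of such a stream at a time. In Euclidean space, Cohen-Addad et al.~\cite{CWZ,CWWZ} obtained $(1+\epsilon)$-approximations, in the later paper with a number of words independent of $n$, by encoding coordinates compactly. For arbitrary orders and arbitrary metrics, the gap between $k$ and $k\log n$ has, to our knowledge, remained open.

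We close this gap in the bounded-memory model of Ackerman and Dasgupta~\cite{AD}, and follow them in allowing extra clusters. Their subject is a different one, the detection of well-separated clusters. They show that an algorithm of bounded memory cannot identify such a clustering, and yet can maintain a \emph{refinement} of it. The method is to add each new point to a list of centers, and then to prune the list by a rule that leaves a representative for every cluster of every admissible target. Their rule uses $2^{k-1}$ centers, which is necessary for their purpose. They also show that a random sample provides representatives when every cluster has a large core.

We also use pruning and randomness, and need no assumption on the data. Each point draws a random radius, and our pruning rule leaves every point a representative within three times its radius. A large cluster contains a point of small radius, so it is represented accurately. On the other hand, each target cluster holds at most one center, apart from \emph{stray} points whose radius is small compared with their distance from the target. The strays give the extra clusters, and their number is controlled by the cost of the target.

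Representatives alone do not solve the problem. To choose $k$ of them, we must know how many points each one stands for, and these counts have to be accumulated while the representatives change. Our main technical result (Theorem~\ref{thm:fixed}) is that it is enough to add the counts whenever one center absorbs another. It assumes that the scale of the radii is given. We then remove this assumption, and obtain an algorithm that stores $5k+2$ weighted points which summarize the stream at a constant multiple of the optimal cost (Theorem~\ref{thm:main}). A constant-factor solution with $k$ centers follows (Corollary~\ref{cor:main}). If the failure probability is to be polynomially small in $n$, the memory becomes $O(k+\log n)$.

The closest earlier algorithms are two of Fotakis. The first~\cite{F06} maintains $O(k)$ clusters of nearly optimal cost, up to a constant factor, by merging alone, but may store a linear number of points. The second~\cite{F11} is for facility location. It stores only its open facilities and lets a new facility replace old ones, as we do. However, it charges each point the distance to the nearest final facility, and so does not provide the counts.

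Our approximation factor is a large constant, far above the $17.66+\epsilon$ obtained for $k$-median in~\cite{BLLR} with $O(\epsilon^{-3}k\log n)$ points. We have not tried to optimize it. We also assume, as the works above do, that the stream does not depend on the random choices of the algorithm; see~\cite{GJKWXZ} for adaptive streams.

\section{Definitions}

Let $(\X,d)$ be a metric space and fix a real number $z\geq 1$. Constants hidden by $O(\cdot)$ depend on $z$ only. The input is a sequence $P=(x_1,\ldots,x_n)$ in $\X$, whose length is not known in advance. Two arrivals at the same location count as different points. For a nonempty finite $C\subset\X$, let
$$\cost(P,C)=\sum_{x\in P}d(x,C)^z,\qquad \OPT_k(P)=\min_{|C|\leq k}\cost(P,C).$$
Thus $z=1$ gives $k$-median and $z=2$ gives $k$-means. For weighted points, each term is multiplied by its weight. We assume the minimum is attained; otherwise a set within a factor $2$ of the infimum serves equally well.

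\begin{definition}
An \emph{\bf incremental algorithm} reads $P$ once, in order. It may store points and numbers, and may evaluate $d$ on the points it holds. A point that it discards is lost. The centers it outputs must be points that it holds.
\end{definition}

Our algorithm keeps two numbers with each stored point, a count and a radius. A distance evaluation, an arithmetic operation and the drawing of a radius each take one unit of time.

\subsection{Summaries}

\begin{definition}
A \emph{\bf summary} of $P$ is a partition of $P$ into groups, each with a center. Write $\pi(x)$ for the center of the group of $x$. The \emph{\bf movement} of the summary is $\sum_{x\in P}d(x,\pi(x))^z$.
\end{definition}

The partition is used only in the analysis. What is stored is the set of centers, each weighted by the size of its group. The following standard fact (see~\cite{GMMMO}) explains why this is enough.

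\begin{observ}\label{obs:summary}
Let $S$ be the weighted centers of a summary of $P$ with movement $M$. Then for every $C$,
$$\bigl|\cost(P,C)^{1/z}-\cost(S,C)^{1/z}\bigr|\leq M^{1/z}.$$
In particular, if $M=O(\OPT_k(P))$, then an $\alpha$-approximate solution for $S$ is an $O(\alpha)$-approximate solution for $P$.
\end{observ}
\begin{proof}
We have $|d(x,C)-d(\pi(x),C)|\leq d(x,\pi(x))$, so the first claim is Minkowski's inequality. For the second, apply it to an optimal solution for $P$ and to the solution found for $S$.
\end{proof}

\subsection{The target clustering}

The analysis compares the algorithm with a fixed \emph{target} $C\subset\X$ of at most $k$ centers, which the algorithm does not know. For each point $x$, fix a nearest center $c(x)\in C$ and put $a_x=d(x,c(x))$. We write $B(x,\rho)$ for the closed ball of radius $\rho$ around $x$.

\section{Basic limitations}

A few known facts show what can be hoped for. None of them is used in our proofs.

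An algorithm with a finite approximation factor must hold $k$ points, since a stream of $k$ distinct points has optimal cost zero. A constant factor also requires $\Omega(nk)$ time in the worst case, even offline and with randomization~\cite{MP04}.

Randomization is necessary. Chang~\cite{Chang} proved that no deterministic algorithm that reads $O(n)$ distances approximates the metric $1$-median within a constant factor. An incremental algorithm that holds $m$ points reads at most $mn$ different distances, because a pair can be compared only if its earlier point is still held when the later one arrives.

Finally, consider algorithms that keep a summary and never split a group. If such an algorithm is deterministic and has no extra groups, its ratio for $k$-median is $\Omega(k)$~\cite{CP}. If it never merges groups or moves a center, it meets the $\Omega(\log n/\log\log n)$ lower bound for online facility location~\cite{F08}. The algorithms of~\cite{COP,BMORST,Lang} are built on Meyerson's algorithm~\cite{Meyerson} for that problem, and inherit their logarithm from it. We therefore use extra groups, and merge them as we go.

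\section{A more restricted problem: clustering at a known scale}
\label{sec:fixed}

Suppose that we are given a number $\lambda>0$, to be thought of as the cost of a typical cluster. Let $R=\lambda^{1/z}$ and $\Rad=\{R,R/2,R/4,\ldots\}$. Each point $x$ independently draws a radius $r_x\in\Rad$ with
$$\Pr(r_x\leq\rho)=\rho^z/\lambda\qquad\text{for all }\rho\in\Rad.$$
It follows that $\Pr(r_x\leq\rho)\leq\rho^z/\lambda$ for every real $\rho\geq0$. The set $T$ of centers is initially empty, and each point is processed as follows.

\begin{alg}\label{alg:insert} {\sc Insert}$(T,x,\lambda)$.
\begin{tabbing}
Draw the radius $r_x$\\
If some $t\in T$ has $r_t\leq r_x$ and $d(x,t)\leq r_x$:\\
\ \ \ \ \ \= Add $x$ to the group of the center in $T$ nearest to $x$\\
Otherwise:\\
\> Start a new group $\{x\}$ with center $x$\\
\> For each $t\in T$ with $d(x,t)\leq r_t$:\\
\> \ \ \ \ \ \= Merge the group of $t$ into that of $x$, and remove $t$ from $T$\\
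\> Add $x$ to $T$
\end{tabbing}
\end{alg}

Giving priority to small balls is familiar from Mettu and Plaxton~\cite{MP03}, whose radii are computed from the whole data set. Using random scalings to turn a sum into a maximum is the idea behind precision sampling~\cite{AKO}.

\subsection{Representatives and extra centers}

We start with properties that hold for every outcome of the radii.

\begin{lemma}\label{lemma:basic}
The following hold after each insertion.
\begin{enumerate}
\item[(a)] Distinct centers $t,t'\in T$ satisfy $d(t,t')>\max(r_t,r_{t'})$.
\item[(b)] If $g\in T$ and $y$ has arrived, then $r_g\leq d(g,y)+3r_y$.
\item[(c)] If $x$ has arrived and $y$ arrived no later than $x$, then $d(x,\pi(x))\leq5d(x,y)+15r_y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $x$ becomes a center. An old center $t$ that remains has $d(x,t)>r_t$. If $r_t\leq r_x$, it also has $d(x,t)>r_x$, since the test failed. This proves (a).

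A center $t$ that is absorbed by $x$ has $r_t>r_x$, for otherwise it would have passed the test. Hence $r_x\leq r_t/2$, and $d(t,x)+2r_x\leq2r_t$. By induction, if the group of a past or present center $t$ now belongs to the center $t'$, then
\begin{equation}\label{eq:drift}
r_{t'}\leq r_t\qquad\text{and}\qquad d(t,t')+2r_{t'}\leq2r_t.
\end{equation}
Just after $y$ is inserted, some center of radius at most $r_y$ lies within distance $r_y$ of $y$. By~\eqref{eq:drift}, from then on there is always a center $t\in T$ with
\begin{equation}\label{eq:rep}
r_t\leq r_y\qquad\text{and}\qquad d(y,t)+2r_t\leq3r_y.
\end{equation}
Call it a representative of $y$.

For (b), let $t$ represent $y$. If $t=g$ then $r_g\leq r_y$. Otherwise (a) gives $r_g<d(g,t)\leq d(g,y)+3r_y$.

For (c), consider the moment just after $x$ is inserted. Let $g$ be the center of $x$ and let $t$ represent $y$ at that moment. Then $g$ is a nearest center to $x$. By~\eqref{eq:drift}, $d(x,\pi(x))\leq d(x,g)+2r_g$ from then on. If $g=t$, this is at most $d(x,y)+3r_y$ by~\eqref{eq:rep}. Otherwise $r_g<d(g,t)\leq2d(x,t)$, so it is at most $5d(x,t)\leq5(d(x,y)+3r_y)$.
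\end{proof}

For the rest of this section, fix the sequence $P$, the target $C$ and a number $s\geq0$, and let $A=\cost(P,C)/\lambda$.

\begin{definition}
A point $x$ is \emph{\bf stray} if $r_x\leq8a_x$.
\end{definition}

\begin{lemma}\label{lemma:stray}
At any time, at most $k$ centers in $T$ are not stray. The expected number of stray points in $P$ is at most $8^zA$, and with probability at least $1-e^{-s}$ their number is at most $2\cdot8^zA+s$.
\end{lemma}
\begin{proof}
If two centers $t,t'$ are not stray and $c(t)=c(t')$, then $d(t,t')\leq a_t+a_{t'}<\max(r_t,r_{t'})$. This contradicts Lemma~\ref{lemma:basic}(a).

Points are stray independently, with probabilities at most $(8a_x)^z/\lambda$. So their number $Y$ satisfies $\E Y\leq8^zA$ and $\E e^Y\leq\exp((e-1)8^zA)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Why the counts are accurate}

Here is the intuition for the bound on the movement. Among the first $i$ points of a tight cluster, the smallest radius is about $(\lambda/i)^{1/z}$. Lemma~\ref{lemma:basic}(c) therefore charges about $\lambda/i$ to the $i$th point, and these charges add up to $\lambda\log n$: about $\lambda$ for each distance scale. This is wasteful, because a point can end up at distance $\rho$ only if there is a center at that distance to receive it. Every center is stray or lies near the target. A set of $m$ points has only $O(m)$ essentially different combinations of a place and a scale at which something lies nearby, and only those combinations need to be paid for.

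To make this precise, consider any moment of the run and any point $x$ seen so far. Write $g=\pi(x)$ and $D=d(x,g)$. We call $x$
\begin{itemize}
\item \emph{cheap} if $D\leq1024a_x$;
\item \emph{near} if it is not cheap, $g$ is not stray, and $D<4a_g$;
\item \emph{far} otherwise.
\end{itemize}
Cheap points contribute at most $1024^z\lambda A$ to the movement. For far points we need a counting lemma. It is a form of the fact that compressed net-trees have linear size~\cite{HM}.

\begin{lemma}\label{lemma:count}
Let $U\subset\X$ be finite. For each $\rho\in\Rad$, let $Q_\rho\subset U$ have pairwise distances greater than $\rho$. Suppose that for each $y\in Q_\rho$ there is $u\in U$ with $\rho<d(y,u)\leq128\rho$. Then $\sum_\rho|Q_\rho|\leq18|U|$.
\end{lemma}
\begin{proof}
Let $N(\rho)$ be the largest size of a subset of $U$ with pairwise distances greater than $\rho$. Extend $Q_\rho$ to an inclusion-maximal such subset $V$, so that each point of $U$ is within $\rho$ of $V$. Join two points of $V$ by an edge if their distance is at most $129\rho$. No $y\in Q_\rho$ is isolated: its point $u$ is within $\rho$ of some $v\in V$, and $v\neq y$.

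In each component with at least two vertices, two-color a spanning tree and delete a largest color class. This deletes at least $|Q_\rho|/2$ vertices, and every point of $U$ is within $130\rho$ of a remaining vertex. Two points more than $260\rho$ apart cannot share such a vertex. Hence
$$N(2^9\rho)\leq|V|-|Q_\rho|/2\leq N(\rho)-|Q_\rho|/2.$$
The sum of $N(\rho)-N(2^9\rho)$ over $\rho\in\Rad$ telescopes to at most $9|U|$.
\end{proof}

\begin{lemma}\label{lemma:far}
Let $U$ consist of $C$ and the locations of all stray points of $P$. With probability at least $1-e^{-s}$, at all times the far points contribute at most $4\cdot64^z\lambda(18|U|+s)$ to the movement.
\end{lemma}
\begin{proof}
Condition on which points of $P$ are stray. This fixes $U$, and the radii remain independent. Say that $\rho\in\Rad$ is \emph{open} for $x$ if
\begin{enumerate}
\item[(i)] $a_x\leq\rho/16$;
\item[(ii)] some $u\in U$ has $\rho<d(c(x),u)\leq128\rho$; and
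\item[(iii)] no point $y$ that arrives before $x$ has both $d(x,y)\leq2\rho$ and $r_y\leq\rho$.
\end{enumerate}
Let $\rho_x$ be the largest open value, or $0$ if there is none. It is determined by the radii of the points before $x$.

We first show that whenever $x$ is far, $D=d(x,\pi(x))$ is less than $64\rho_x$. Since $x$ is not cheap, $D>0$. Lemma~\ref{lemma:basic}(c) with $y=x$ gives $D\leq15R$. So there is $\rho\in\Rad$ with $32\rho\leq D<64\rho$, and it suffices to check that $\rho$ is open. Condition (i) holds because $a_x<D/1024$. The center $g=\pi(x)$ is stray or has $a_g\leq D/4$, and in both cases some $u\in U$ is within $D/4$ of $g$. Then $D/2\leq d(c(x),u)\leq2D$, which gives (ii). If (iii) failed, Lemma~\ref{lemma:basic}(c) would give $D\leq25\rho$.

Call $x$ a \emph{hit} if $r_x\leq\rho_x$. By (iii), two hits $x,x'$ with $\rho_x=\rho_{x'}=\rho$ are more than $2\rho$ apart. By (i), $d(c(x),c(x'))>\rho$. So the points $c(x)$ of these hits are distinct and, by (ii), form a set $Q_\rho$ as in Lemma~\ref{lemma:count}. Thus there are at most $18|U|$ hits in total.

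Let $h_x$ be the indicator that $x$ is a hit, and let $p_x$ be its expectation given the earlier radii. We claim that $p_x\geq\rho_x^z/(2\lambda)$. Assume $\rho_x>0$. If $x$ is stray, then $r_x\leq8a_x\leq\rho_x$, so $p_x=1$. If $x$ is not stray, note that $\rho_x>8a_x$. The conditioning can then only increase the probability that $r_x$ takes the value $\rho_x$, and before conditioning this probability is $(1-2^{-z})\rho_x^z/\lambda$. The claim follows.

Given the earlier radii, $\exp(p_x/2-h_x)$ has expectation $e^{p_x/2}(1-(1-1/e)p_x)\leq1$. Therefore $\E\exp(\sum_x(p_x/2-h_x))\leq1$. With probability at least $1-e^{-s}$, then,
$$\sum_{x\in P}\frac{\rho_x^z}{4\lambda}\ \leq\ \sum_{x\in P}\frac{p_x}{2}\ \leq\ \sum_{x\in P}h_x+s\ \leq\ 18|U|+s.$$
At any time the far points contribute at most $64^z\sum_x\rho_x^z$.
\end{proof}

Near points pay because their center is itself somewhat off target. We show that such a center is unlikely to survive many arrivals in its neighborhood.

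\begin{lemma}\label{lemma:near}
With probability at least $1-e^{-s}$, at all times the near points contribute at most $4^z\lambda(k+32\cdot8^zA+2s)$ to the movement.
\end{lemma}
\begin{proof}
Consider triples $(g,\rho,\ell)$, where $g\in P$ has $a_g>0$, the value $\rho\in\Rad$ exceeds $8a_g$, and $\ell\geq1$ is an integer. Put $\nu=\lceil\ell\lambda/a_g^z\rceil$. Say that the triple \emph{holds} if $r_g=\rho$, the ball $B(g,\rho/2)$ contains at least $\nu$ points of $P$ other than $g$, and the first $\nu$ of these have radii greater than $\rho/8$. With $\theta=(\rho/(8a_g))^z>1$, the probability of this is at most
$$\frac{\rho^z}{\lambda}\Bigl(1-\frac{(\rho/8)^z}{\lambda}\Bigr)^{\nu}\ \leq\ \frac{(8a_g)^z}{\lambda}\,\theta e^{-\ell\theta}.$$
Moreover,
$$\sum_{\ell\geq1}e^{\ell/2}\,\theta e^{-\ell\theta}\ \leq\ \frac{\theta}{e^{\theta/2}-1}\ \leq\ \frac{8}{\theta},$$
and $\theta$ at least doubles when $\rho$ doubles. So for each $g$,
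\begin{equation}\label{eq:triples}
\sum_{\rho,\ell}e^{\ell/2}\Pr\bigl((g,\rho,\ell)\text{ holds}\bigr)\ \leq\ 16(8a_g)^z/\lambda.
\end{equation}

Call a family of triples \emph{disjoint} if its balls $B(g,\rho/2)$ are pairwise disjoint, and call the sum of its numbers $\ell$ its \emph{total}. The triples of a disjoint family have different points $g$. They hold independently, since each depends only on the radii of points in its own ball. Let $Z$ be the sum of $e^{\mathrm{total}/2}$ over all disjoint families whose triples all hold. By~\eqref{eq:triples},
$$\E Z\ \leq\ \prod_{g\in P}\bigl(1+16(8a_g)^z/\lambda\bigr)\ \leq\ \exp(16\cdot8^zA).$$
By Markov's inequality, with probability at least $1-e^{-s}$ every such family has total at most $32\cdot8^zA+2s$. Assume that this is the case.

Now consider any moment of the run. For each center $g\in T$ that is not stray, let $n_g$ be the number of points other than $g$ seen so far in $B(g,r_g/2)$, and let $\ell_g=\lfloor n_ga_g^z/\lambda\rfloor$. By Lemma~\ref{lemma:basic}(b), each of these points has radius at least $r_g/6$. So $(g,r_g,\ell_g)$ holds whenever $\ell_g\geq1$. By Lemma~\ref{lemma:basic}(a), these triples form a disjoint family. Hence $\sum_g\ell_g\leq32\cdot8^zA+2s$.

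A near point with center $g$ is different from $g$, and its distance to $g$ is less than $4a_g<r_g/2$. The near points of $g$ therefore contribute at most $n_g(4a_g)^z\leq4^z\lambda(\ell_g+1)$. By Lemma~\ref{lemma:stray} there are at most $k$ such centers.
\end{proof}

The three kinds of points together give the result of this section. Let $\gamma=2^{10z+7}$.

\begin{thm}\label{thm:fixed}
Run Algorithm~\ref{alg:insert} on $P$ with a fixed $\lambda>0$. With probability at least $1-3e^{-s}$, at all times $|T|\leq k+2\cdot8^zA+s$ and the movement is at most $\gamma\lambda(A+k+s)$.
\end{thm}
\begin{proof}
Suppose the conclusions of Lemmas~\ref{lemma:stray}, \ref{lemma:far} and~\ref{lemma:near} hold. Then both $|T|$ and $|U|$ are at most $k+2\cdot8^zA+s$. The movement divided by $\lambda$ is at most
$$1024^zA+4^z(k+32\cdot8^zA+2s)+4\cdot64^z(18k+36\cdot8^zA+19s).$$
The coefficients of $A$, $k$ and $s$ are each at most $74\cdot1024^z\leq\gamma$.
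\end{proof}

We will stop the algorithm at a time that depends on the radii. For this we need a version in which each prefix is charged only for its own cost.

\begin{cor}\label{cor:prefix}
With probability at least $1-2e^{-s}$, for every prefix $P'$ of $P$, the movement after processing $P'$ is at most $3\gamma\bigl(\cost(P',C)+\lambda(k+s)\bigr)$.
\end{cor}
\begin{proof}
For each integer $b\geq1$, apply Theorem~\ref{thm:fixed} to the longest prefix of cost at most $b\lambda$, with $s+b$ in place of $s$. The failure probabilities add up to at most $3e^{-s}/(e-1)<2e^{-s}$. Given $P'$, take $b=\lfloor\cost(P',C)/\lambda\rfloor+1$. The movement is at most $\gamma\lambda(2b+k+s)\leq\gamma\bigl(2\cost(P',C)+\lambda(k+s+2)\bigr)$.
\end{proof}

\section{Clustering any stream with $O(k)$ centers}

The right scale is $\lambda\approx\OPT_k(P)/k$, which is unknown and grows with the stream. Following~\cite{CCFM,COP}, we work in phases and raise the scale whenever there are too many centers. The centers of finished phases are put aside in an archive. We first show how to keep the archive small, and then give the full algorithm.

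\subsection{Shrinking a weighted set}

The next routine is one round of nearest-neighbor merging, in the manner of Bor\r{u}vka's spanning tree algorithm. Its input is a list $S$ of more than $k$ centers with weights $w_t$.

\begin{tabbing}
{\sc Shrink}$(S)$\\
\ \ \ \ \ \= For each $t\in S$, let $\eta(t)$ be the nearest other member of $S$ (on ties, the first in the list)\\
\> Let $b_t=w_t\,d(t,\eta(t))^z$, and mark the $|S|-k$ members with the smallest $b_t$\\
\> Two-color $S$ so that $t$ and $\eta(t)$ always have different colors\\
\> Choose a color that has at least half of the marked members\\
\> For each marked $t$ of that color, merge the group of $t$ into that of $\eta(t)$\\
\> Return the remaining centers, and the sum $\Gamma$ of $b_t$ over the merged $t$
\end{tabbing}

\begin{lemma}\label{lemma:shrink}
{\sc Shrink}$(S)$ takes $O(|S|^2)$ time and $O(|S|)$ numbers, and returns at most $(|S|+k)/2$ centers. The $z$th powers of the distances by which the centers of the individual points move add up to $\Gamma$. For every target $C$, we have $\Gamma\leq2^z\cost(S,C)$.
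\end{lemma}
\begin{proof}
Suppose $\eta$ had a cycle of length at least three. Distances do not increase along it, so they are all equal. By the tie rule, the successor of each member of the cycle comes earlier in the list than its predecessor. Summing positions around the cycle gives a contradiction. So the edges $\{t,\eta(t)\}$ form a forest, and the coloring exists. If $t$ is merged, then $\eta(t)$ has the other color and remains. This gives the first two claims.

Partition $S$ according to the nearest center in $C$, and in each part set aside a member closest to that center. At least $|S|-k$ members are left. Each of them is within $2d(t,C)$ of the member set aside in its part, and so has $b_t\leq2^zw_t\,d(t,C)^z$. The sum of the $|S|-k$ smallest values $b_t$ is therefore at most $2^z\cost(S,C)$.
\end{proof}

\subsection{An incremental algorithm with $5k+2$ centers}

When $\lambda=0$ we take all radii to be $0$, so that {\sc Insert} only merges points at the same location.

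\begin{alg}\label{alg:main} Clustering at an unknown scale.
\begin{tabbing}
$W=\emptyset$, \ $T=\emptyset$, \ $\lambda=0$\\
For each arriving point $x$:\\
\ \ \ \ \ \= {\sc Insert}$(T,x,\lambda)$\\
\> If $|T|>2k$, end the phase:\\
\> \ \ \ \ \ \= $(W,\Gamma)\leftarrow\mbox{\sc Shrink}(W\cup T)$\\
\>\> $T\leftarrow\emptyset$\\
\>\> $\lambda\leftarrow2\lambda+\Gamma/k$
\end{tabbing}
\end{alg}

The summary consists of the groups of $W$ and of $T$. Repeated shrinking could in principle lose a constant factor in every phase. The term $\Gamma/k$ prevents this. If the next phase also ends, that is evidence that the optimal cost is at least of order $\Gamma$. Consequently the approximation guarantee of {\sc Shrink} is needed only for its most recent call.

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} always holds at most $5k+2$ points and $O(k)$ numbers, and takes $O(k)$ amortized time per point. For every finite sequence $P$ in any metric space, with probability at least $1-7e^{-k}$, its summary of $P$ has movement $O(\OPT_k(P))$.
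\end{thm}
\begin{proof}
The set $T$ and the arriving point account for at most $2k+1$ points. By induction $|W|\leq3k+1$, since {\sc Shrink} receives at most $5k+2$ centers and so returns at most $3k+1$. An insertion takes $O(k)$ time. A call to {\sc Shrink} takes $O(k^2)$ time and ends a phase of more than $2k$ arrivals.

Let $C$ be an optimal target for $P$, and write $\OPT=\cost(P,C)$. Number the phases $0,\ldots,L$, where phase $L$ is the one in progress, possibly still empty, when $P$ has been read. Phase $0$ causes no movement, so there is nothing to prove if $L=0$. This includes the case $\OPT=0$, in which $P$ occupies at most $k$ locations. Assume from now on that $\OPT>0$.

Let $P_i$ be the points of phase $i$ and let $\lambda_i$ be its scale. Let $M_i$ be the movement of $P_i$ to its centers in $T$ after the last insertion of that phase. For $i<L$, let $\Gamma_i$ be the value returned by {\sc Shrink} at the end of phase $i$. The centers of phase $0$ are at distinct locations, so $\Gamma_0>0$. Thus $\lambda_i>0$ for $i\geq1$, and
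\begin{equation}\label{eq:growth}
\lambda_{i+1}\geq2\lambda_i,\qquad\Gamma_i\leq k\lambda_{i+1}.
\end{equation}

\emph{Three likely events.} Condition on the history up to the start of a phase $i\geq1$. Then $\lambda_i$ and the unread part of $P$ are fixed, and the phase runs Algorithm~\ref{alg:insert} with fresh radii on a prefix of that part. So Section~\ref{sec:fixed} applies. In particular, by Corollary~\ref{cor:prefix}, for any $s$ determined by the history,
\begin{equation}\label{eq:phase}
M_i\leq3\gamma\bigl(\cost(P_i,C)+\lambda_i(k+s)\bigr)
\end{equation}
with conditional probability at least $1-2e^{-s}$. Put $\Lambda=e^28^z\,\OPT/k$, and consider the following events. Each is understood to hold if the phase in question does not exist.
\begin{enumerate}
\item The first phase with $\lambda_i>\Lambda$ does not end.
\item That phase satisfies~\eqref{eq:phase} with $s=k$.
\item For each integer $j\geq0$, the phase with $2^{-j-1}\Lambda<\lambda_i\leq2^{-j}\Lambda$ satisfies~\eqref{eq:phase} with $s=k+j$. By~\eqref{eq:growth} there is at most one such phase.
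\end{enumerate}
By Lemma~\ref{lemma:stray}, a phase can end only if more than $k$ of the unread points are stray. When $\lambda_i>\Lambda$, the expected number $\mu$ of strays is less than $k/e^2$. Since points are stray independently, the first event fails with probability at most $\mu^k/k!\leq(e\mu/k)^k\leq e^{-k}$. The second fails with probability at most $2e^{-k}$, and the third with probability at most $\sum_j2e^{-k-j}<4e^{-k}$. Assume that all three hold and that $L\geq1$.

\emph{The finished phases.} By the first event, $\lambda_{L-1}\leq\Lambda$. By the third event, and because the sets $P_i$ are disjoint,
\begin{equation}\label{eq:small}
\sum_{i:\,\lambda_i\leq\Lambda}M_i\ \leq\ 3\gamma\Bigl(\OPT+\Lambda\sum_{j\geq0}2^{-j}(2k+j)\Bigr)\ =\ O(\OPT).
\end{equation}
By~\eqref{eq:growth},
$$\sum_{i\leq L-2}\Gamma_i^{1/z}\ \leq\ \sum_{i\leq L-1}(k\lambda_i)^{1/z}\ \leq\ \frac{(k\Lambda)^{1/z}}{1-2^{-1/z}}\ =\ O(\OPT^{1/z}).$$
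Let $S$ be the input of the last call to {\sc Shrink}. It is the set of centers of a summary of $P_0\cup\cdots\cup P_{L-1}$; let $M$ be the movement of that summary. Each point reaches its center in $S$ by going to its center in its own phase and then following the earlier calls to {\sc Shrink}. By Minkowski's inequality,
$$M^{1/z}\ \leq\ \Bigl(\sum_{i\leq L-1}M_i\Bigr)^{1/z}+\sum_{i\leq L-2}\Gamma_i^{1/z}\ =\ O(\OPT^{1/z}).$$

\emph{The last call and the current phase.} Observation~\ref{obs:summary} now gives $\cost(S,C)=O(\OPT)$, and Lemma~\ref{lemma:shrink} gives $\Gamma_{L-1}=O(\OPT)$. The groups of $W$ therefore have movement at most $(M^{1/z}+\Gamma_{L-1}^{1/z})^z=O(\OPT)$.

It remains to bound $M_L$, the movement of the groups of $T$. If $\lambda_L\leq\Lambda$, it is covered by~\eqref{eq:small}. Otherwise the second event gives $M_L\leq3\gamma(\OPT+2k\lambda_L)$, and $k\lambda_L=2k\lambda_{L-1}+\Gamma_{L-1}=O(\OPT)$.
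\end{proof}

\subsection{Returning $k$ centers}

The extra clusters are needed only while the stream is being read. They also give an inexpensive way to raise the probability of success.

\begin{cor}\label{cor:main}
Fix $z\geq1$. For every $k\geq1$ and $0<\delta<1$, there is an incremental algorithm that holds $O(k+\log(1/\delta))$ points and numbers, takes $O(k+\log(1/\delta))$ amortized time per arrival, and on request returns at most $k$ centers in polynomial time. For every sequence $P$ in any metric space, the centers returned after $P$ have cost $O(\OPT_k(P))$ with probability at least $1-\delta$.
\end{cor}
\begin{proof}
Run Algorithm~\ref{alg:main} with $k'=\max(k,\lceil\ln(7/\delta)\rceil)$ in place of $k$. With probability at least $1-\delta$, the movement is $O(\OPT_{k'}(P))$, and $\OPT_{k'}(P)\leq\OPT_k(P)$.

On request, run single-swap local search on the weighted set $W\cup T$, with centers chosen from that set. This uses $O(k')$ numbers. In polynomial time it finds $k$ centers whose cost is within a factor depending only on $z$ of the best such choice (\cite{Arya} for $z=1$, and~\cite{GT} for all $z\geq1$). Restricting the centers to $W\cup T$ loses at most a factor $2^z$, as one sees by moving each center to the nearest stored point. Observation~\ref{obs:summary} completes the proof.
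\end{proof}

For constant $\delta$, the memory is $O(k)$. With $\delta=1/n^2$ it is $O(k+\log n)$, and with probability at least $1-1/n$ the guarantee then holds for all $n$ prefixes of the stream at once.

\end{document}
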